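# An exact equivalence between randomized and Nesterov smoothing in log-concave density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-concave maximum likelihood estimator minimizes a non-smooth function, built from a linear program whose right-hand side is uniform on the convex hull of the data. This function can be smoothed by adding noise to the costs of the program, or by adding a quadratic penalty. We show that the two resulting stochastic oracles are exactly equivalent. The dual solution of one linear program with exponential noise solves the quadratic program at another uniform point, with an independent Gamma-distributed penalty level. A determinantal sampling step reverses the passage. The same holds for every data set and all independent, integrable noise with densities, with an explicit separable penalty; Gumbel noise corresponds to entropy. Nesterov smoothing can therefore be run with linear programs alone. We deduce that the two smoothed envelopes have equal means, and prove that no noise, dependent or not, achieves this without the Gamma factor. Finally, we compare the smoothed objective functions and exhibit a Rényi estimator for which they coincide.

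## 1 Introduction

Log-concavity allows a multivariate density to be estimated by maximum likelihood with no tuning parameter (Cule et al., 2010). The price is a difficult optimization problem. Let $x_1,\dots,x_n\in\mathbb R^d$, with $d\ge1$ and ties allowed, have convex hull $C_n$ of volume $\Delta>0$. For $x\in C_n$ and $\phi\in\mathbb R^n$, put $E(x):=\{\alpha\ge0:\sum_i\alpha_i=1,\ \sum_i\alpha_ix_i=x\}$ and
$$
\operatorname{cef}[\phi](x):=\min_{\alpha\in E(x)}\alpha^\top\phi .\tag{1}
$$
The estimator is $e^{-\operatorname{cef}[\phi^*]}$, where $\phi^*$ minimizes
$$
f(\phi):=\frac1n\mathbf 1^\top\phi+I(\phi),\qquad I(\phi):=\Delta\,\mathbb E\,e^{-\operatorname{cef}[\phi](\xi)},
$$
and $\xi$ is uniform on $C_n$.

Chen, Mazumder and Samworth (2021) accelerate this minimization by smoothing $f$ in one of two ways. *Randomized smoothing* (Duchi et al., 2012) solves the linear program (LP) (1) at $\xi$ with noisy costs. *Nesterov smoothing* (Nesterov, 2005) solves instead the quadratic program (QP)
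$$
r_u[\phi](x):=\min_{\alpha\in E(x)}\Bigl\{\alpha^\top\phi+\frac u2\|\alpha\|^2\Bigr\},\tag{2}
$$
which is their $q_u$ up to an additive constant. In their experiments the two techniques need similar numbers of iterations, although with random grids the QP version takes more than three times as long (their Table 3). We ask whether these are really two different techniques.

The answer is simplest for exponential noise. Add independent exponential variables of mean $\sigma$ to the costs, solve the LP at $\xi$, and let the affine function $\ell$ be its dual solution. Normalize the numbers $(\ell(x_i)-\phi_i)_+$ to a probability vector $\beta$. Then $\xi':=\sum_i\beta_ix_i$ is again exactly uniform on $C_n$. Moreover, $\beta$ solves the QP at $\xi'$ with $u=\sigma S$, where $S$ is Gamma$(d+1)$ and independent of $\xi'$. This holds for every data set and every $\phi$.

In Section 2 we attach a penalty to each noise distribution. Section 3 contains the equivalence in its general form, and uses it to implement Nesterov smoothing with LPs. Section 4 compares the smoothed values and shows that the Gamma factor is necessary. Section 5 treats quasi-concave estimation and optimal transport. All proofs are in the Appendix.

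**Notation.** We write $v_i:=(1,x_i)\in\mathbb R^{d+1}$, identify affine functions $\ell$ with vectors in $\mathbb R^{d+1}$, and put $\ell_i:=\ell(x_i)=\ell^\top v_i$. For $J\subseteq[n]$ with $|J|=d+1$, let $D_J:=|\det(v_i:i\in J)|$. The vector $\varepsilon$ has independent standard exponential entries, and $S_k$ is Gamma with shape $k$ and scale 1. Random objects are independent unless one is constructed from another.

## 2 Understanding the link between noise and penalties

**Assumption 1.** The noise variables $Z_1,\dots,Z_n$ are independent and integrable, and have Lebesgue densities.

Define the cumulative hazard, its inverse and the associated penalty by
$$
\Lambda_i(z):=-\log\mathbb P(Z_i>z),\qquad Q_i(a):=\inf\{z:\Lambda_i(z)\ge a\},\qquad\rho_i(a):=\int_0^aQ_i .
$$
The variables $\varepsilon_i:=\Lambda_i(Z_i)$ are independent standard exponentials, and $Z_i=Q_i(\varepsilon_i)$ almost surely. Thus the noise is the slope of the penalty at an exponential point. Each $\rho_i$ is finite, continuous and strictly convex on $[0,\infty)$. For a *level* $t>0$, let
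$$
R_t[\phi](x):=\min_{\alpha\in E(x)}\Bigl\{\alpha^\top\phi+\frac1t\sum_{i=1}^n\rho_i(t\alpha_i)\Bigr\}.\tag{3}
$$

| Noise | $Z_i$ | Penalty in (3) |
|---|---|---|
| Exponential | $\sigma\varepsilon_i$ | $\frac{\sigma t}2\sum_i\alpha_i^2$ |
| Gumbel | $\sigma\log\varepsilon_i$ | $\sigma\sum_i\alpha_i\log\alpha_i+\sigma(\log t-1)$ |
| Weibull, $p>1$ | $\sigma\varepsilon_i^{p-1}$ | $\frac\sigma pt^{p-1}\sum_i\alpha_i^p$ |
| Fréchet, $0<p<1$ | $-\sigma\varepsilon_i^{p-1}$ | $-\frac\sigma pt^{p-1}\sum_i\alpha_i^p$ |

The first row is the QP (2) with $u=\sigma t$. In the second row the minimizer does not depend on $t$. Chen et al. use noise that is uniform on a Euclidean ball. Multiplying the radius by a $\chi_{n+2}$ variable, whose relative fluctuations are of order $n^{-1/2}$, makes that noise Gaussian, so that Assumption 1 holds.

Call an affine function $\ell$ a *multiplier* for (3) if the minimizer of (3) also minimizes, over all $\alpha\ge0$, the objective minus $\sum_i\alpha_i\ell_i$. Every affine function with finite hazards, not all zero, is a multiplier for some instance.

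**Proposition 1.** *Given an affine function $\ell$, put*
$$
\lambda_i:=\Lambda_i(\ell_i-\phi_i),\qquad S:=\sum_i\lambda_i,\qquad\beta:=\lambda/S,\qquad\xi':=\sum_i\beta_ix_i,\tag{4}
$$
*and suppose that $0<S<\infty$. Then $\beta$ is the minimizer in $R_S[\phi](\xi')$. An affine function is a multiplier for this problem if and only if it yields the same $\lambda$ as $\ell$.*

## 3 Computing each oracle from the other

### 3.1 An exact coupling

Our main result identifies the law of the instance $(S,\xi')$ when $\ell$ comes from the noisy LP. Recall that the dual of (1) with costs $c$ maximizes $\ell(x)$ subject to $\ell_i\le c_i$ for all $i$.

**Theorem 1.** *Let Assumption 1 hold, fix $\phi\in\mathbb R^n$, and solve (1) at $\xi$ with costs $\phi+Z$. Almost surely, the primal solution $\alpha$ and the dual solution $\ell$ are unique, and the support $B$ of $\alpha$ has $d+1$ elements. Define $S,\beta,\xi'$ by (4), and let $h_i:=\Lambda_i'(\ell_i-\phi_i)$.*

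*(a) The point $\xi'$ is uniform on $C_n$, and $S$ is Gamma$(d+1)$ and independent of $\xi'$. The variable $S$ is also independent of $\xi$.*

*(b) Almost surely, $\beta$ is the minimizer in $R_S[\phi](\xi')$ and $\ell$ is the unique multiplier.*

*(c) For $|J|=d+1$,*
$$
\mathbb P(B=J\mid S,\xi')=\frac{D_J^2\prod_{i\in J}h_i}{\det\bigl(\sum_ih_iv_iv_i^\top\bigr)} .
$$
*Given $(S,\xi',B)$, the vector $(\alpha_i)_{i\in B}$ is uniform on the unit simplex.*

Parts (a) and (b) turn one call to the randomized oracle into one call to the Nesterov oracle at level $S$.

Part (c) goes the other way. Draw $S$ and $\xi'$, solve (3), and sample $B$ and $\alpha$ as described. The law of $B$ is determinantal, so this needs only linear algebra (Hough et al., 2006). The resulting weights $\alpha$, point $\sum_i\alpha_ix_i$ and value $\sum_i\alpha_i\ell_i$ have exactly the joint law produced by the noisy LP. For the QP, $B$ is a simplex drawn from the support of $\beta$ with probability proportional to its squared volume.

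### 3.2 Nesterov smoothing with linear programs

For $u\geq0$, define
$$
\hat f_u(\phi):=\frac1n\mathbf 1^\top\phi+\Delta e^{u/2}\,\mathbb E\exp\bigl\{-r_{uS_{d+1}/(d+1)}[\phi](\xi)\bigr\}.
$$
This is the Nesterov-smoothed objective, averaged over a penalty level with mean $u$.

**Algorithm 1** (stochastic gradient of $\hat f_u$ at $\phi$, for $u>0$).

1. Draw $\xi$ and $\varepsilon$, and put $\sigma:=u/(d+1)$.
2. Find the dual solution $\ell$ of (1) at $\xi$ with costs $\phi+\sigma\varepsilon$.
3. Set $U:=\sum_i(\ell_i-\phi_i)_+$ and $\beta_i:=(\ell_i-\phi_i)_+/U$.
4. Return $\hat G:=\frac1n\mathbf 1-\Delta\exp\{u/2-\beta^\top\phi-U\|\beta\|^2/2\}\,\beta$.

**Proposition 2.** *Fix $\phi_0\in\mathbb R$ and $u>0$, and let $\kappa:=\Delta e^{-\phi_0+u/2}$. On the set $\{\phi:\min_i\phi_i\ge\phi_0\}$:*

*(a) $f\le\hat f_{u'}\le\hat f_u\le f+(e^{u/2}-1)I$ for $0\le u'\le u$;*

*(b) $\hat f_u$ is convex and has a $\kappa(1+2/u)$-Lipschitz gradient;*

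*(c) $\mathbb E\hat G=\nabla\hat f_u(\phi)$ and $\mathbb E\|\hat G-\nabla\hat f_u(\phi)\|^2\le\kappa^2\,\mathbb E\|\beta\|^2\le\kappa^2$;*

*(d) if $\alpha$ is the primal solution in step 2 and $S=U/\sigma$, then*
$$
\frac{\mathbb E\|S\beta\|^2}{\mathbb E\|S\alpha\|^2}=\mathbb E(\alpha^\top\varepsilon)\le\frac{\mathbb E\{\operatorname{cef}[\phi+\sigma\varepsilon](\xi)-\operatorname{cef}[\phi](\xi)\}}{\sigma}\le1 .
$$
*For fixed $\sigma$, this ratio tends to zero as $n\to\infty$ if $x_1,x_2,\dots$ is a dense sequence in a convex body and $\phi_i=\varphi(x_i)$ for a continuous convex function $\varphi$ on that body.*

Parts (a)–(c) verify Assumptions 1 and 2 of Chen et al., from which they derive their $\tilde O(1/T)$ rate after $T$ iterations. Nesterov smoothing with random grids therefore needs no QP solver. Part (d) shows what is gained over the usual use of the same LP. The primal weights always have $\mathbb E\|\alpha\|^2=2/(d+2)$, whereas the second moment of the dual-based weights vanishes as the data fill their support.

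We do not claim a better worst-case iteration count, and we have not run timing experiments. Algorithm 1 also does not solve the QP at a prescribed point, so it does not apply to deterministic grids.

### 3.3 Related literature

On a fixed polytope, perturbing the costs is equivalent in expectation to adding some convex penalty (Hofbauer and Sandholm, 2002; Abernethy et al., 2014; Berthet et al., 2020). That penalty is defined as a conjugate function, and it has no closed form outside special cases such as the Gumbel-max trick. Natarajan et al. (2009) obtain separable penalties by taking the extremal dependence between the noise coordinates. For general LPs with independent costs, Dyer, Frieze and McDiarmid (1986) give an upper bound on the expected value, and we borrow their device of conditioning on the optimal basis. Theorem 1 is an identity in law, with an explicit penalty, for an arbitrary point configuration. What makes it possible is the uniform right-hand side that density estimation supplies. In the degenerate case $d=0$ it reduces to the classical competing risks formula.

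Gautier et al. (2017) sample bases with probability proportional to volume by solving an LP at a uniform point of a zonotope. Reading a Cauchy–Binet sum as the Jacobian of a moment map is familiar from random polynomials (Malajovich and Rojas, 2004). Theorems 2 and 5 below can be read as formulas for expected volumes of random polyhedra. Their closest relatives are the lift zonoid formulas of Koshevoy and Mosler (1998), and the lift-zonotope identity used for random polytopes by Aiger (2026) and in arXiv:2612.45548.

## 4 Theoretical analysis of the smoothed objectives

The coupling leads to an identity between values. The shape of the Gamma variable increases by one through size-biasing.

**Theorem 2.** *Under Assumption 1, for every $\phi\in\mathbb R^n$,*
$$
\mathbb E\operatorname{cef}[\phi+Z](\xi)=\mathbb E\,R_{S_{d+2}}[\phi](\xi),
$$
*and the optimal weight vectors on the two sides have the same mean. In particular,*
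$$
\mathbb E\operatorname{cef}[\phi+\sigma\varepsilon](\xi)=\mathbb E\,r_{\sigma S_{d+2}}[\phi](\xi).\tag{5}
$$

The average over $\xi$ is needed. When $n=d+1$, the two sides of (5) at a fixed point with barycentric coordinates $\alpha$ are $\alpha^\top\phi+\sigma$ and $\alpha^\top\phi+\sigma(d+2)\|\alpha\|^2/2$.

One might hope that a better choice of noise would match the QP at a fixed level. The next result rules this out and characterizes the levels that can be matched.

**Theorem 3.** *Fix $d$, and let $U>0$ be an integrable random variable. The following are equivalent.*

*(i) For every data set in $\mathbb R^d$ there is an integrable random vector $Z$, with arbitrarily dependent entries, such that $\mathbb E\operatorname{cef}[\phi+Z](\xi)=\mathbb E\,r_U[\phi](\xi)$ for all $\phi$.*

*(ii) $U$ has the law of $\sigma S_{d+2}$ for some positive random variable $\sigma$ independent of $S_{d+2}$.*

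The log-concave objective exponentiates the envelope before averaging. Each of its two smoothed versions can be sampled exactly from the other's oracle, by Theorem 1, but the two functions are not equal. For Gumbel noise their ratio is bounded independently of the data. Let
$$
\operatorname{ent}_u[\phi](x):=\min_{\alpha\in E(x)}\Bigl\{\alpha^\top\phi+u\sum_i\alpha_i\log\alpha_i\Bigr\}.
$$

**Theorem 4.** *(a) Let $n=d+1$. There are no random vector $Z$, random level $U>0$ and constant $c>0$ with $\mathbb E\,I(\phi+Z)=c\,\mathbb E\int_{C_n}e^{-r_U[\phi]}$ for all $\phi$. The same holds with $\operatorname{ent}_u$, $u>0$, in place of $r_U$.*

*(b) For every data set, every $\phi$ and $0<u<1$,*
$$
\frac{\Gamma(d+1-u)}{d!}\le\frac{\mathbb E\,I(\phi+u\log\varepsilon)}{\int_{C_n}e^{-\operatorname{ent}_u[\phi]}}\le\Gamma(1-u).
$$

*(c) In Theorem 1 take $Z=u\log\varepsilon$ with $u>0$, and let $w$ be the minimizer in $\operatorname{ent}_u[\phi](\xi)$. Then $\mathbb E\sum_iw_i\log(w_i/\beta_i)=d/(d+1)$.*

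The two bounds in (b) differ by the factor $\prod_{j=1}^d(1-u/j)^{-1}$. By contrast, if each vertex of a simplex is repeated $n/(d+1)$ times, then both smoothed integrals are of order $n^uI(0)$ at $\phi=0$. Part (c) shows that the LP also nearly solves the entropic problem at the original point $\xi$. The expected Kullback–Leibler error is below 1, whatever $n$ and $d$.

## 5 Beyond log-concave density estimation

### 5.1 Quasi-concave density estimation

The Rényi estimator of an $s$-concave density (Koenker and Mizera, 2010) with $s=-1/(d+2)$ minimizes $\frac1n\mathbf 1^\top\phi+\frac1{d+1}\int_{C_n}\operatorname{cef}[\phi]^{-(d+1)}$ over $\phi>0$. Here the natural noise is multiplicative. The natural deterministic smoothing replaces $\alpha^\top\phi=\|\alpha\circ\phi\|_1$ by $\|\alpha\circ\phi\|_p$, where $\circ$ is the entrywise product. After normalization, the two smoothed objectives are the same function.

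**Theorem 5.** *For every $\phi\in(0,\infty)^n$ and $1<p<\infty$,*
$$
\mathbb E\int_{C_n}\operatorname{cef}[\phi\circ\varepsilon^{1-1/p}](x)^{-(d+1)}dx=\frac{p^d\,\Gamma\bigl(\frac{d+1}p\bigr)}{d!}\int_{C_n}\Bigl(\min_{\alpha\in E(x)}\|\alpha\circ\phi\|_p\Bigr)^{-(d+1)}dx .
$$

### 5.2 Other linear programs

If a standard-form LP has a nonempty bounded feasible set, then some linear combination of its constraint rows is strictly positive. After row operations and rescaling, such an LP has the form (1), so Theorems 1 and 2 apply to it.

For example, let $a$ and $b$ be independent uniform probability vectors of lengths $k,l\ge2$. Let $\mathrm{OT}_u(c)$ be the minimum of $\sum_{ij}\pi_{ij}(c_{ij}+u\log\pi_{ij})$ over couplings $\pi$ of $a$ and $b$.

**Corollary 1.** *Fix a cost matrix $c$ and $u>0$. Let $(y_i),(z_j)$ be optimal dual potentials for $\mathrm{OT}_0(c+u\log\varepsilon)$, and let $\beta_{ij}\propto e^{(y_i+z_j-c_{ij})/u}$ sum to one. Then the marginals of $\beta$ are independent and uniform, and $\beta$ is their optimal entropic coupling for the cost $c$. Given $\beta$, the support of the LP solution is a spanning tree $T$ of $K_{k,l}$, drawn with probability proportional to $\prod_{ij\in T}\beta_{ij}$. Moreover, with $\gamma$ Euler's constant,*
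$$
\mathbb E\,\mathrm{OT}_0(c+u\log\varepsilon)=\mathbb E\,\mathrm{OT}_u(c)+u\Bigl(\frac12+\frac13+\dots+\frac1{k+l-1}-\gamma\Bigr).
$$

## Appendix: Proofs

### A.1 Proof of Proposition 1

For $a>0$ we have $Q_i(a)\le z$ if and only if $a\le\Lambda_i(z)$. Hence the strictly convex function $a\mapsto\rho_i(a)-za$ on $[0,\infty)$ has unique minimizer $\Lambda_i(z)$ if this is finite, and no minimizer otherwise.

For an affine $\ell'$, the objective of (3) at level $S$, minus $\sum_i\alpha_i\ell'_i$, equals
$$
S^{-1}\sum_i\bigl\{\rho_i(S\alpha_i)-(\ell_i'-\phi_i)S\alpha_i\bigr\}.
$$
This is minimized over $\alpha\ge0$ at $\beta$ exactly when $\Lambda_i(\ell_i'-\phi_i)=\lambda_i$ for all $i$, and in particular when $\ell'=\ell$. On $E(\xi')$, which contains $\beta$, the subtracted term is the constant $\ell'(\xi')$. Both claims follow. ∎

### A.2 Proof of Theorem 1

Write $c:=\phi+Z$. For $J$ with $D_J>0$, let $\ell^J$ be the affine function with $\ell^J_i=c_i$ for $i\in J$. Let $T_J:=\operatorname{conv}(x_i:i\in J)$, which has volume $D_J/d!$. Call $J$ a *cell* if $c_j>\ell_j^J$ for all $j\notin J$. We regard $\lambda_i$, $S$ and $h_i$ as functions of $\ell$ on the open set $O:=\{\ell:S<\infty\}$, with $h_i$ defined almost everywhere.

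**Lemma 1.** *Almost surely, the simplices $T_J$ of the cells cover $C_n$ and have disjoint interiors. At an interior point of such a simplex, the unique primal solution is given by the barycentric coordinates, and the unique dual solution is $\ell^J$. Moreover,*
$$
\mathbb P(J\text{ is a cell},\ \ell^J\in d\ell)=D_J\Bigl(\prod_{i\in J}h_i\Bigr)e^{-S}\,\mathbb 1_O(\ell)\,d\ell .\tag{6}
$$
*Given that $J$ is a cell and $\ell^J=\ell$, we have $\varepsilon_i=\lambda_i$ for $i\in J$, and the variables $\varepsilon_j-\lambda_j$, $j\notin J$, are independent standard exponentials.*

*Proof.* Almost surely $c_j\ne\ell^J_j$ for all $J$ and $j\notin J$. At any $x\in C_n$ the LP has a basis $J$ that is both primal and dual feasible, and this $J$ is then a cell with $x\in T_J$.

Suppose that $J$ is a cell and $x$ is interior to $T_J$. The barycentric coordinates of $x$ and the function $\ell^J$ form a strictly complementary optimal pair. Complementary slackness forces every primal solution to be supported on $J$, and every dual solution to interpolate $c$ on $J$. This gives uniqueness, and hence disjointness of the interiors.

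The linear map $\ell^J\mapsto(c_i)_{i\in J}$ has Jacobian $D_J$. For $i\in J$, the density of $c_i$ at $\ell_i$ is $h_ie^{-\lambda_i}$, read as zero where $\lambda_i=\infty$. For $j\notin J$, the event $\{c_j>\ell_j\}$ has probability $e^{-\lambda_j}$ and agrees almost surely with $\{\varepsilon_j>\lambda_j\}$. Independence gives (6), and lack of memory gives the last claim. ∎

*Proof of Theorem 1.* The uniqueness claims follow from Lemma 1. We have $B=J$ when $J$ is a cell and $\xi$ is interior to $T_J$. Since $\xi$ is independent of $c$,
$$
\mathbb P(B=J,\ \ell\in d\ell)=\frac{D_J^2\prod_{i\in J}h_i}{d!\,\Delta}\,e^{-S}\,\mathbb 1_O(\ell)\,d\ell .\tag{7}
$$
For the same reason, the following conditional description holds:

> $(*)$ Given $(B,\ell)$, the point $\xi$ is uniform on $T_B$, and $\varepsilon_i=\lambda_i$ for $i\in B$. The variables $\varepsilon_j-\lambda_j$, $j\notin B$, are independent standard exponentials, independent of $\xi$.

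Summing (7) over $J$ with the Cauchy–Binet formula shows that $\ell$ has density
$$
\frac1{d!\,\Delta}\det\Bigl(\sum_ih_iv_iv_i^\top\Bigr)e^{-S}.\tag{8}
$$
This density is carried by the Borel set $A\subseteq O$ on which all the derivatives $h_i$ exist and the determinant is positive.

Define $M(\ell):=\sum_i\lambda_iv_i=S\,(1,\xi')$. At each point of $A$, the map $M$ is differentiable with derivative $\sum_ih_iv_iv_i^\top$. Also $S>0$ on $A$, because $h_i>0$ implies $\lambda_i>0$.

Let $\ell\in A$, and let $\ell'$ be any multiplier for $R_S[\phi](\xi')$. By Proposition 1, $\Lambda_i(\ell_i'-\phi_i)=\Lambda_i(\ell_i-\phi_i)$ for all $i$. As $\Lambda_i$ is monotone, this forces $\ell_i'=\ell_i$ whenever $h_i>0$. The corresponding $v_i$ span $\mathbb R^{d+1}$, so $\ell'=\ell$. Together with Proposition 1 this proves (b). It also shows that $M$ is injective on $A$.

We use the following change of variables theorem (Fremlin, 2001, 263D). If $M$ is injective on a measurable set $A$ and differentiable at each of its points, then $M(A)$ is measurable and $\int_{M(A)}g=\int_A(g\circ M)\,|\det DM|$ for Borel $g\ge0$. By (8), the vector $M(\ell)$ therefore has density
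$$
y=(y_0,\dots,y_d)\mapsto\frac{e^{-y_0}}{d!\,\Delta}\,\mathbb 1_{M(A)}(y).
$$
The set $M(A)$ lies in the cone $K:=\{t(1,x):t\ge0,\ x\in C_n\}$. In these coordinates $dy=t^d\,dt\,dx$, so $\int_Ke^{-y_0}dy=d!\,\Delta$. Since the density has total mass one, $M(A)$ has full measure in $K$. Thus $(S,\xi')$ has density $(t^de^{-t}/d!)\,\Delta^{-1}$ on $(0,\infty)\times C_n$. This is the first sentence of (a).

By $(*)$, $\sum_i\varepsilon_i$ is the sum of $S$ and of $n-d-1$ standard exponentials independent of $(S,\xi)$. Since $\varepsilon$ is independent of $\xi$, for $\theta>0$ we have
$$
(1+\theta)^{-n}=\mathbb E(e^{-\theta S}\mid\xi)\,(1+\theta)^{-(n-d-1)}.
$$
So $S$ is independent of $\xi$.

Finally, injectivity of $M$ means that conditioning on $(S,\xi')$ is the same as conditioning on $\ell$. Part (c) now follows from (7), (8) and $(*)$. ∎

### A.3 Proofs of Theorem 2 and Proposition 2

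**Lemma 2.** *In the setting of Theorem 1, let $g$ satisfy $\mathbb E|g(\varepsilon_1)|<\infty$, and put $F(a):=\int_0^ag$. Then $\mathbb EF(\lambda_i)=(d+1)\,\mathbb E\{\alpha_ig(\varepsilon_i)\}$.*

*Proof.* By Fubini's theorem, $\mathbb E\int_0^{\varepsilon_i}|g|=\mathbb E|g(\varepsilon_i)|$. Since $\lambda_i\le\varepsilon_i$, all the variables below are integrable. Fubini's theorem also gives $\mathbb E(F-g)(a+\varepsilon_1)=F(a)$ for $a\ge0$.

Taking $a=0$ shows that $\mathbb E(F-g)(\varepsilon_i)=0$. By $(*)$, the conditional mean of $(F-g)(\varepsilon_i)$ given $(B,\ell)$ is $F(\lambda_i)-\mathbb 1_{\{i\in B\}}g(\lambda_i)$. Hence $\mathbb EF(\lambda_i)=\mathbb E\{\mathbb 1_{\{i\in B\}}g(\lambda_i)\}$. It remains to note that $\varepsilon_i=\lambda_i$ on $\{i\in B\}$ and that $\mathbb E(\alpha_i\mid B,\ell)=\mathbb 1_{\{i\in B\}}/(d+1)$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $g=\phi_i+Q_i$ and sum over $i$. By Theorem 1(b),
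$$
(d+1)\,\mathbb E\operatorname{cef}[\phi+Z](\xi)=\mathbb E\sum_i\{\phi_i\lambda_i+\rho_i(\lambda_i)\}=\mathbb E\{S\,R_S[\phi](\xi')\}.
$$
Now use Theorem 1(a) and the identity $\mathbb E\{S_{d+1}G(S_{d+1})\}=(d+1)\,\mathbb EG(S_{d+2})$. Taking $g=1$ gives $(d+1)\mathbb E\alpha=\mathbb E(S\beta)$, and the claim about the weights follows in the same way. ∎

*Proof of Proposition 2.* (a) Put $V:=S_{d+1}/(d+1)$ and fix $x$. The function $t\mapsto r_t:=r_t[\phi](x)$ is increasing and $\frac12$-Lipschitz, with $r_0=\operatorname{cef}[\phi](x)$. Two decreasing functions of $V$ are positively correlated, so
$$
\mathbb Ee^{-r_{uV}}\ge\mathbb E\bigl(e^{-r_{u'V}}e^{-(u-u')V/2}\bigr)\ge\mathbb Ee^{-r_{u'V}}\;\mathbb Ee^{-(u-u')V/2}\ge e^{-(u-u')/2}\,\mathbb Ee^{-r_{u'V}},
$$
where the last step is Jensen's inequality. Thus $\hat f_u$ increases with $u$ from $\hat f_0=f$. The upper bound follows from $r_t\ge r_0$.

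(b) For $t>0$, the function $\phi\mapsto r_t[\phi](x)$ is concave and at least $\phi_0$. Its gradient is the minimizer in (2), which is the projection of $-\phi/t$ onto $E(x)$. This gradient has norm at most 1 and is $1/t$-Lipschitz. So $e^{-r_t}$ is convex with an $e^{-\phi_0}(1+1/t)$-Lipschitz gradient. Average over $x$ and over $t=uV$, using $\mathbb E(1/V)=(d+1)/d\le2$.

(c) By Theorem 1, $(U,\xi')$ has the law of $(uV,\xi)$, and $\beta$ is the minimizer in $r_U[\phi](\xi')$. This gives unbiasedness. The variance bound follows from $\|\hat G-\frac1n\mathbf 1\|\le\kappa\|\beta\|$.

(d) Lemma 2 with $g(a)=2a$ gives $\mathbb E\|S\beta\|^2=2(d+1)\,\mathbb E(\alpha^\top\varepsilon)$. Theorem 1(c) gives $\mathbb E\|S\alpha\|^2=\frac2{d+2}\mathbb ES^2=2(d+1)$. The first inequality holds because $\alpha^\top\phi\ge\operatorname{cef}[\phi](\xi)$. Inserting an unperturbed solution into the noisy LP shows that
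$$
0\le\mathbb E\operatorname{cef}[\phi+\sigma\varepsilon](x)-\operatorname{cef}[\phi](x)\le\sigma\qquad(x\in C_n),\tag{9}
$$
which gives the second inequality.

For the limit, note that almost surely the points $x_i$ with $\varepsilon_i\le\eta$ are dense in the body, for every $\eta>0$. At each interior point $x$, therefore, $\operatorname{cef}[\phi+\sigma\varepsilon](x)$ decreases to $\varphi(x)$ as $n\to\infty$. As $\operatorname{cef}[\phi]\ge\varphi$, the difference in (9) tends to zero by monotone convergence. Dominated convergence in $x$ completes the proof. ∎

### A.4 Proof of Theorem 3

If (ii) holds, take $Z=\sigma\varepsilon$ and apply (5) conditionally on $\sigma$.

For the converse we combine the sign conditions satisfied by random utility models (as in Hofbauer and Sandholm, 2002) with the complete monotonicity argument of Kimberling (1974). Fix $k\ge2$. Take as data the vertices of a simplex, one of which is repeated as $x_1=\dots=x_k$. Let $a$ be the barycentric coordinate of $\xi$ at that vertex, so that $\mathbb E(a-y)_+=(1-y)_+^{d+1}/(d+1)$ for $y\ge0$.

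Choose $\phi$ with $s_i:=\phi_1-\phi_i>0$ for $2\le i\le k$, and put $s:=\sum_{i=2}^ks_i$. We take the right derivative in $\phi_1$ of both sides of the identity in (i).

The left side is $\frac1{d+1}\mathbb E\min_{i\le k}(\phi_i+Z_i)$ plus terms free of $\phi_1$. Its right derivative is $\frac1{d+1}\mathbb P(Z_i-Z_1>s_i\text{ for }2\le i\le k)$.

The right side has derivative $\mathbb E\beta_1$, where $\beta$ is the minimizer in $r_U[\phi](\xi)$. For $i\le k$ we have $\beta_i=(t-\phi_i)_+/U$, with $t$ chosen so that these sum to $a$. Hence $\beta_1=(a-s/U)_+/k$. Equating the two derivatives gives
$$
\mathbb P(Z_i-Z_1>s_i\text{ for }2\le i\le k)=\frac1k\,\psi(s_2+\dots+s_k),\qquad\psi(s):=\mathbb E(1-s/U)_+^{d+1}.
$$

Put $j:=k-1$, and compute by inclusion–exclusion the probability that every $Z_i-Z_1$ lies in $(s/j,\,s/j+h]$. This yields
$$
\sum_{m=0}^j(-1)^m\binom jm\psi(s+mh)\ge0\qquad(s,h>0).
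$$
The function $\psi$ does not depend on $k$, so this holds for every $j\geq1$. By Bernstein's theorem (Widder, 1941, Chapter IV), a continuous nonnegative function on $[0,\infty)$ with this property is the Laplace transform of a finite measure on $[0,\infty)$. As $\psi(0)=1$ and $\psi(\infty)=0$, we obtain $\psi(s)=\mathbb Ee^{-s/\sigma}$ for a random $\sigma\in(0,\infty)$.

Let $W$ be an independent Beta$(1,d+1)$ variable. Then $\psi(s)=\mathbb P(UW>s)$, and $S_{d+2}W$ is standard exponential. So $UW$ and $\sigma S_{d+2}W$ have the same law. The characteristic function of $\log W$ is $\theta\mapsto\prod_{m=1}^{d+1}m/(m+\mathrm i\theta)$, which has no zeros. Cancelling it gives (ii). ∎

### A.5 Proof of Theorem 4

(a) When $n=d+1$, the set $E(\xi)$ is a single point $\alpha$, uniform on the unit simplex. The two sides are the Laplace transforms of the measures on the simplex with densities
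$$
\Delta\,\mathbb Ee^{-\alpha^\top Z}\qquad\text{and}\qquad c\,\Delta\,\mathbb Ee^{-U\|\alpha\|^2/2}
$$
with respect to the uniform law. If the transforms agree, the densities agree almost everywhere. The first density is convex and the second is continuous, so they agree throughout the interior. But the second has a strict maximum at the barycentre, which a convex function cannot have. The same argument applies to $\exp(-u\sum_i\alpha_i\log\alpha_i)$.

(b) At an interior point $\xi$, the minimizer in $\operatorname{ent}_u[\phi](\xi)$ has the Gibbs form $w_i=e^{(\ell_i^*-\phi_i)/u}$, where $\ell^*$ is affine and $\ell^*(\xi)=\operatorname{ent}_u[\phi](\xi)$. The noisy costs are $\ell_i^*+u\log(\varepsilon_i/w_i)$, so
$$
\operatorname{cef}[\phi+u\log\varepsilon](\xi)\ge\operatorname{ent}_u[\phi](\xi)+u\log\min_i(\varepsilon_i/w_i).
$$
Given $\xi$, the minimum is standard exponential. This gives the upper bound.

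For the lower bound, the dual solution of the LP satisfies $\ell_i=\phi_i+u\log(S\beta_i)$. Therefore
$$
\operatorname{cef}[\phi+u\log\varepsilon](\xi)=\sum_iw_i\ell_i=\operatorname{ent}_u[\phi](\xi)+u\log S-u\sum_iw_i\log\frac{w_i}{\beta_i}.\tag{10}
$$
The last sum is nonnegative. By Theorem 1(a), $S$ is independent of $\xi$ and $\mathbb ES^{-u}=\Gamma(d+1-u)/d!$. This gives the lower bound.

(c) By Theorem 2, the left side of (10) has mean $\mathbb E\operatorname{ent}_u[\phi](\xi)+u(\mathbb E\log S_{d+2}-1)$. Take expectations in (10) and use $\mathbb E\log S_{d+2}-\mathbb E\log S_{d+1}=1/(d+1)$. ∎

### A.6 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Let $q:=p/(p-1)$. The cost $\phi_i\varepsilon_i^{1/q}$ has cumulative hazard $(t_+/\phi_i)^q$ at $t$. If $\ell$ is positive on $T_J$, then integrating $e^{-\ell^\top y}$ over the cone spanned by $(v_i)_{i\in J}$ in two ways gives
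$$
d!\int_{T_J}\ell(x)^{-(d+1)}dx=D_J\Big/\prod_{i\in J}\ell_i .
$$

Put $\mu_i(t):=p\,t_+^{q-1}/\phi_i^q$. For $t\neq0$, $\mu_i'(t)$ is the hazard rate divided by $t$. By Lemma 1 and the Cauchy–Binet formula, $d!$ times the left side of the theorem equals
$$
\int_{\mathbb R^{d+1}}\det\Bigl(\sum_i\mu_i'(\ell_i)v_iv_i^\top\Bigr)\exp\Bigl\{-\sum_i\bigl((\ell_i)_+/\phi_i\bigr)^q\Bigr\}d\ell .\tag{11}
$$
The determinant is the Jacobian of $N(\ell):=\sum_i\mu_i(\ell_i)v_i$.

The number $\mu_i(t)$ is the unique minimizer of $(\phi_ia/p)^p-ta$ over $a\ge0$, and $(\phi_i\mu_i(t)/p)^p=(t_+/\phi_i)^q$. As in Proposition 1, the sum in the exponent of (11) is therefore $P(N(\ell))$, where
$$
P(y):=\min\Bigl\{\sum_i(\phi_ia_i/p)^p:\ a\ge0,\ \sum_ia_iv_i=y\Bigr\}.
$$
This program has a differentiable objective and linear constraints, so it has a multiplier for every $y\in K$. Hence $N$ maps onto $K$.

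Let $A'$ be the open set on which all $\ell_i\ne0$ and $\{v_i:\ell_i>0\}$ spans $\mathbb R^{d+1}$. The integrand in (11) vanishes almost everywhere off $A'$. On $A'$ the map $N$ is injective, because the minimizer for $P$ is unique and determines the positive $\ell_i$.

The complement of $A'$ has a null image. Indeed, $N$ is smooth on each lower-dimensional, relatively open face of the arrangement of hyperplanes $\{\ell_i=0\}$, and it maps each remaining chamber into a proper subspace. So (11) equals $\int_Ke^{-P}$.

With $m(x):=\min_{\alpha\in E(x)}\|\alpha\circ\phi\|_p$, we have $P(t(1,x))=(t\,m(x)/p)^p$. Thus
$$
\int_Ke^{-P}=\int_{C_n}\int_0^\infty t^de^{-(t\,m(x)/p)^p}\,dt\,dx=p^d\,\Gamma\Bigl(\frac{d+1}p\Bigr)\int_{C_n}m(x)^{-(d+1)}dx .\qquad∎
$$

*Proof of Corollary 1.* Take as data the $kl$ vertices of the product of the two probability simplices, so that $d=k+l-2$. Then $\xi=(a,b)$, the set $E(\xi)$ consists of the couplings of $a$ and $b$, and $\ell_{ij}=y_i+z_j$. By unimodularity, $D_J$ takes a common positive value on spanning trees and vanishes otherwise. For Gumbel noise, $h_{ij}=S\beta_{ij}/u$. The claims now follow from Theorems 1 and 2, together with $\mathbb E\log S_{k+l}=\sum_{j=1}^{k+l-1}1/j-\gamma$. ∎
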